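# A TRICHOTOMY FOR TESTING A LOCATION PARAMETER WITH FINITELY MANY ERRORS

Claude

*Autonomous unpublished manuscript*

A real number is observed repeatedly with independent additive errors of known law. The existence of tests that almost surely err only finitely often is shown to be a topological property of the hypotheses for exactly two kinds of noise: absolutely continuous noise, and noise from which the number can eventually be recovered exactly. For arbitrary noise, the countable sets that can be tested against their complements are characterized. For almost every self-similar noise with positive ratios and similarity dimension below 1/2, Pólya's recurrence theorem gives the least sample size at which exact recovery has positive probability.

*AMS 2020 subject classifications.* Primary 62F03; secondary 28A80, 60G30.

*Keywords and phrases.* Discernibility, location family, singular measure, self-similar measure.

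## 1. Introduction

An unknown real number $c$ is measured again and again. The errors are independent and have a known law, and after each measurement you must say whether $c$ is rational. Can you arrange to be wrong only finitely often? If the errors are normal, you cannot. If they follow the Cantor distribution, you can, and the rationals may be replaced by any countable set, though not by every $F_\sigma$-set. If they follow the Bernoulli convolution associated with the golden ratio, you can settle whether $c\in\mathbb Q$, but not whether $c\in\mathbb Q(\sqrt5)$. Finally, give the two pieces in Cantor's construction lengths $r_1$ and $r_2$ with $\sqrt{r_1}+\sqrt{r_2}<1$. For almost every such pair you can settle every Borel question about $c$, because four measurements determine $c$ with positive probability. Three do not.

The problem is suggested by a remark of Dembo and Peres [5]. They proved that hypotheses lying in disjoint $F_\sigma$-sets can be told apart with finitely many errors, and that the converse holds for densities in $L^p$, $p>1$. To show that some assumption is needed, they used the translates of a finitely supported distribution. We ask what happens to their criterion for the translates of an arbitrary distribution. Section 2 contains the answers and a comparison with earlier work. Section 3 constructs an undecidable hypothesis in a general statistical model. The main results are proved in Section 4, and Section 5 treats groups other than the line.

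## 2. Statement of results

Fix a Borel probability measure $\mu$ on $\mathbb R$, the *noise*. We observe $X_i=c+Z_i$, where the $Z_i$ are independent with law $\mu$. The law of $X_i$ is denoted by $\mu_c$ and its $n$-fold product by $\mu_c^n$.

**DEFINITION.** Sets $A_0,A_1\subset\mathbb R$ are *discernible* if there are Borel functions $f_n:\mathbb R^n\to\{0,1\}$ such that $f_n(X_1,\dots,X_n)\to j$ almost surely (a.s.) whenever $c\in A_j$. A set is *decidable* if it is discernible from its complement. The location is *recoverable* if there are Borel functions $T_n:\mathbb R^n\to\mathbb R$ such that, for every $c$, almost surely $T_n(X_1,\dots,X_n)=c$ for all large $n$.

For $z\in\mathbb R^n$ and $u\in\mathbb R$, write $z+u=(z_1+u,\dots,z_n+u)$. Call a Borel set $E\subset\mathbb R^n$ *rigid* if $E\cap(E+u)=\emptyset$ for all $u\ne0$, and put
$$N(\mu)=\inf\{n:\ \mu^n(E)>0\text{ for some rigid }E\subset\mathbb R^n\}.$$
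By Lemma 5 below, this is the least sample size at which some estimator equals $c$ with positive probability for every $c$. Clearly $N(\mu)=1$ iff $\mu$ has an atom. Rigid sets are Lebesgue null, so $N(\mu)=\infty$ if $\mu$ is absolutely continuous.

**THEOREM 1.** *Every noise $\mu$ falls into exactly one of the following cases.*

(i) *$\mu$ is absolutely continuous. Then two sets are discernible iff they lie in disjoint $F_\sigma$-sets.*

(ii) *$N(\mu)<\infty$. Then the location is recoverable, and two sets are discernible iff they lie in disjoint Borel sets.*

(iii) *$\mu$ is not absolutely continuous and $N(\mu)=\infty$. Then there are Cantor sets $\Theta_1,\Theta_2\subset\mathbb R$ such that every Borel subset of $\Theta_1$ is decidable, while some $F_\sigma$-subset of $\Theta_2$ is not.*

*In particular, discernibility is preserved by all homeomorphisms of $\mathbb R$ precisely in cases* (i) *and* (ii).

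**COROLLARY 1.** *For any noise, the following are equivalent: every $F_\sigma$-set is decidable; every Borel set is decidable; the location is recoverable; $N(\mu)<\infty$.*

PROOF. Each statement implies the one before it. The first fails in case (iii), and it fails in case (i) because the irrationals are not an $F_\sigma$-set. □

**REMARK.** Closed sets are decidable under every noise, so they cannot replace the $F_\sigma$-sets in the corollary. For the same reason, the corollary cannot be proved by deciding an arbitrary countable family of sets that separates points. The time at which a test settles down depends on the set being tested.

The undecidable set in case (iii) need not be countable, and the status of the rationals depends on finer properties of the noise. Let $\tau_\mu$ be the weakest topology on $\mathbb R$ in which $c\mapsto\mu_c^n(B)$ is continuous for every $n$ and every Borel $B\subset\mathbb R^n$. This is the topology of Le Cam and Schwartz [13], restricted to the location family.

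**THEOREM 2.** *Let $\mu$ be any noise.*

(i) *A countable set is decidable iff each of its nonempty subsets has a $\tau_\mu$-isolated point.*

(ii) *A countable subgroup $\Gamma\subset\mathbb R$ is decidable iff there are $n\ge1$, a compact set $K\subset\mathbb R^n$ and $\delta>0$ such that*
$$\mu_\gamma^n(K)\le\mu^n(K)-\delta\qquad\text{for all }\gamma\in\Gamma\text{ with }0<|\gamma|<\delta. \tag{1}$$

For examples, let $\nu_{\beta,p}$ be the law of $\sum_{k\ge1}\xi_k\beta^{-k}$, where the digits $\xi_k\in\{0,1\}$ are independent and equal 1 with probability $p\in(0,1)$. Recall that a Pisot number is an algebraic integer $\beta>1$ whose other conjugates have modulus less than 1.

**COROLLARY 2.**

(i) *Under the middle-thirds Cantor distribution every countable set is decidable, but some $F_\sigma$-set is not.*

(ii) *Under $\nu_{2,p}$, which is singular for $p\neq1/2$, the set $\mathbb Q$ is not decidable.*

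(iii) *Under $\nu_{\beta,1/2}$, with $\beta\in(1,2)$ a Pisot number, the set $\mathbb Q$ is decidable.*

(iv) *Under $\nu_{\beta,1/2}$, with $\beta=(1+\sqrt5)/2$, a countable subfield of $\mathbb R$ is decidable iff it does not contain $\sqrt5$.*

Our last theorem shows that case (ii) of Theorem 1 contains familiar continuous distributions. Take maps $S_j(x)=r_jx+b_j$, $1\le j\le m$, with $0<r_j<1$ and with no fixed point common to all of them. Given positive weights $p_j$ with sum 1, the associated *self-similar noise* is the law of
$$Z(w)=\sum_{t\ge1}b_{w_t}\,r_{w_1}\cdots r_{w_{t-1}}, \tag{2}$$
where the letters of the infinite word $w$ are independent with distribution $(p_j)$.

**THEOREM 3.** *Let $\mu$ be a self-similar noise as above.*

(i) *Let $R$ be the dimension over $\mathbb Q$ of the span of $\log r_1,\dots,\log r_m$. If $(R-1)(n-1)\le2$, then $N(\mu)>n$. In particular, $N(\mu)=\infty$ when $R=1$.*

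(ii) *Fix $m\ge2$ and the weights. For Lebesgue almost every $(r,b)\in(0,1)^m\times\mathbb R^m$ with $\sum_j\sqrt{r_j}<1$,*
$$N(\mu)=\begin{cases}4,&m=2,\\3,&m=3,\\2,&m\ge4.\end{cases}$$

**REMARK.** The condition $\sum_j\sqrt{r_j}<1$ says that the similarity dimension is below $1/2$. In this range a count of dimensions would predict $N(\mu)=2$. The extra observations are needed because an auxiliary random walk, of dimension $(m-1)(n-1)$, must be transient. When $m=2$, changing $b$ changes $\mu$ only by an affine map, so the exceptional set concerns the ratios alone.

The rationality problem is due to Cover [4]. The exceptional sets that it forces are studied in [12] for coin tossing, and in [14] for families that are continuous in total variation. Theorem 1(i) belongs to that setting. It is essentially in [5] and is included for completeness. Other necessary conditions of $F_\sigma$ type assume uniformly integrable densities (Kleijn; see the account in [2]) or $\sigma$-compactness in the setwise topology [8]. The criterion of [2] makes no assumption on the measures, but admits only tests with open decision regions. It shows that the additional testing power found here depends on the observations being exact.

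The general conditions of [13] and [16] allow singular measures, but are stated through approximations or decompositions whose existence remains to be checked. We know of no earlier result that derives exact recovery from decidability. Exact recovery is itself a question about injectivity of one particular projection of $\mu^n$, namely the projection along the diagonal. The theorems of [1] and the papers cited there give almost sure injectivity for *almost every* projection once the dimensions allow it. Theorem 3 shows that the diagonal obeys a different rule.

## 3. Undecidable sets from diffuse posteriors

The usual impossibility proof applies Baire's theorem in the parameter space. This is not enough for singular noise, since distinct parameters may give mutually singular laws. We apply Baire's theorem in a space of priors instead. Throughout, $\|\cdot\|$ is the total variation norm.

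**LEMMA 4.** *Let $\Theta$ be a compact, totally disconnected metric space, and let $\theta\mapsto P_\theta$ be a weakly continuous map from $\Theta$ to the probability measures on a Polish space $\mathcal X$. Suppose that some prior $\pi_0$ on $\Theta$ satisfies*
$$\int P_\theta^n(T=\theta)\,d\pi_0(\theta)=0 \tag{3}$$
*for every $n$ and every Borel $T:\mathcal X^n\to\Theta$. Then there is an $F_\sigma$-set $A\subset\Theta$ for which no sequence of Borel functions $f_n:\mathcal X^n\to[0,1]$ satisfies $\int f_n\,dP_\theta^n\to1_A(\theta)$ for all $\theta$.*

PROOF. Let $\mathcal B_1,\mathcal B_2,\dots$ be successively finer finite partitions of $\Theta$ into clopen sets, with mesh tending to zero. For finite measures $\pi,\pi'$ on $\Theta$, put
$$Q_n(\pi,B)=\int_BP_\theta^n\,d\pi(\theta),\qquad d_n(\pi,\pi')=\sum_{B\in\mathcal B_n}\|Q_n(\pi,B)-Q_n(\pi',B)\|.$$
The $d_n$ increase with $n$, and $d=\sum_n2^{-n}d_n$ is a metric on the set of priors.

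*Step 1. A Baire space of priors.* The metric $d$ is complete. Indeed, if $\{\pi_k\}$ is a Cauchy sequence, then $\pi_k(B)$ converges for every clopen $B$, so $\pi_k$ converges weakly to a prior $\pi$. Since $\theta\mapsto P_\theta^n$ is weakly continuous, $Q_n(\pi_k,B)\to Q_n(\pi,B)$ weakly for $B\in\mathcal B_n$. This sequence is Cauchy in norm, so it converges in norm to the same limit.

Given $\pi$ and $n$, the posterior probability of a set $C$ is $h_C=dQ_n(\pi,C)/dQ_n(\pi,\Theta)$. Define
$$s_{n,l}(\pi)=\int\max_{C\in\mathcal B_l}h_C\;dQ_n(\pi,\Theta)=\sup\sum_{C\in\mathcal B_l}Q_n(\pi,C)(D_C),$$
where the supremum is over Borel partitions $\{D_C\}$ of $\mathcal X^n$. By the second expression, $s_{n,l}$ is $d$-continuous, and $s_{n,l}(\pi')\le Ms_{n,l}(\pi)$ if $\pi'\le M\pi$. By the first, $s_{n,l}(\pi)$ decreases as $l\to\infty$ to the expected mass of the largest atom of the posterior.

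Consequently
$$\mathcal H=\{\pi:\ \inf_l s_{n,l}(\pi)=0\text{ for every }n\}$$
is a $G_\delta$-set in a complete metric space, and hence is a Baire space. It contains $\pi_0$. To see this, embed $\Theta$ in $\mathbb R$ and apply (3) to the Borel estimator that selects the leftmost posterior atom of maximal mass, when there is an atom.

*Step 2. For every prior $\sigma$, the members of $\mathcal H$ singular to $\sigma$ are dense in $\mathcal H$.* Let $U_k$ consist of those $\pi\in\mathcal H$ for which some clopen set $G$ has $\pi(\Theta\setminus G)<2^{-k}$ and $\sigma(G)<2^{-k}$. Each $U_k$ is open in $\mathcal H$, and every member of $\bigcap_kU_k$ is singular to $\sigma$. It therefore suffices to show that $U_k$ is dense.

Fix $\pi\in\mathcal H$, $n\ge1$ and $0<\varepsilon<1$, and put $M=2^{k+1}$. For $l\ge n$, retain each cell of $\mathcal B_l$ independently with probability $1/M$. Let $G$ be the union of the retained cells, and let $\tilde\pi=M\pi|_G$. For $B\in\mathcal B_n$, the density of $Q_n(\tilde\pi,B)-Q_n(\pi,B)$ with respect to $Q_n(\pi,\Theta)$ is
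$$\sum_{C\in\mathcal B_l,\ C\subset B}\bigl(M1_{\{C\subset G\}}-1\bigr)h_C .$$
At almost every point of $\mathcal X^n$, this random variable has mean zero and variance at most $M\sum_Ch_C^2\le M\max_Ch_C$. By the Cauchy–Schwarz inequality,
$$\mathbb E\,d_n(\tilde\pi,\pi)\le|\mathcal B_n|\,\bigl(Ms_{n,l}(\pi)\bigr)^{1/2}\longrightarrow0\qquad\text{as }l\to\infty .$$
Also $\mathbb P(\sigma(G)\ge2^{-k})\le1/2$, by Markov's inequality. Thus, for large $l$, some outcome has both $\sigma(G)<2^{-k}$ and $d_n(\tilde\pi,\pi)<\varepsilon$.

The mass of this $\tilde\pi$ is within $\varepsilon$ of 1. Its normalization $\pi'$ therefore satisfies $d_n(\pi',\pi)<2\varepsilon$, and so $d(\pi',\pi)<2\varepsilon+2^{1-n}$. As $\pi'$ is bounded by a multiple of $\pi$ and is carried by $G$, it lies in $U_k$.

*Step 3. The set $A$.* Enumerate the finite sequences $s$ of positive integers so that each comes after its initial segments. Apply Step 2 repeatedly, with $\sigma$ the average of the priors already chosen. This gives pairwise singular priors $\pi_s\in\mathcal H$ such that
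$$d(\pi_{sj},\pi_s)<1/j\qquad\text{for all }s\text{ and }j .$$
There are countably many of them, so they are carried by pairwise disjoint $\sigma$-compact sets $A_s$. Let $A$ be the union of the $A_s$ with $s$ of even length.

Let $Y$ be the $d$-closure of the set of all $\pi_s$. The priors with $s$ of even length are dense in $Y$, and so are those with $s$ of odd length. The function $\pi\mapsto\pi(A)$ equals 1 on the former and 0 on the latter, so it has no point of continuity on $Y$. If functions $f_n$ as in the statement existed, bounded convergence would make it the pointwise limit of the continuous functions $\pi\mapsto\int f_n\,dQ_n(\pi,\Theta)$. Since $Y$ is complete, this contradicts Baire's theorem on such limits. □

## 4. Location families: Proofs

We use two results of [5].

**(A)** Families of probability measures on $\mathbb R$ lying in disjoint $F_\sigma$-sets of the weak topology are discernible ([5], Theorem 2(i)). The map $c\mapsto\mu_c$ is continuous and one-to-one, so it sends disjoint $\sigma$-compact sets to disjoint $\sigma$-compact sets. Hence disjoint $F_\sigma$-subsets of $\mathbb R$ are discernible under every noise.

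**(B)** Let $F_0,F_1$ be disjoint $F_\sigma$-sets in a metric space $(\Omega,\rho)$, and let $\varepsilon_n\to0$ be positive. There are Borel functions $g_n:\Omega\to\{0,1\}$ such that $g_n(y_n)\to j$ whenever some $y\in F_j$ satisfies $\rho(y_n,y)<\varepsilon_n$ for all large $n$ ([5], Lemma 3).

**LEMMA 5.** *If $N(\mu)\le n$, then some Borel $T:\mathbb R^n\to\mathbb R$ satisfies $\mu_c^n(T=c)>0$ for every $c$. Conversely, if some Borel $T$ satisfies this for a set of $c$ of positive Lebesgue measure, then $N(\mu)\le n$.*

PROOF. For the first assertion we may take $n=N(\mu)$. Choose a compact rigid set $E$ with $\mu^n(E)>0$. On the closed set $\bigcup_u(E+u)$, let $T(x)$ be the unique $u$ with $x-u\in E$. This function is continuous there, and we set $T=0$ elsewhere. Then $\mu_c^n(T=c)\ge\mu^n(E)$.

For the converse, Fubini's theorem and the substitution $x=c+z_1$ give
$$0<\int\mu_c^n(T=c)\,dc=\int\mu^n(E_x)\,dx,\qquad E_x=\{z:\ T(z+(x-z_1))=x-z_1\}.$$
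Each $E_x$ is rigid, because replacing $z$ by $z+u$ changes $z_1$ and leaves $z+(x-z_1)$ unchanged. □

**PROOF OF THEOREM 1.** (i) Sufficiency is (A). For necessity, translation is continuous in $L^1$, so $\phi_n(c)=\int f_n\,d\mu_c^n$ is continuous for any test $f_n$. As in [5], the sets $\bigcup_k\bigcap_{n\ge k}\{\phi_n\le1/3\}$ and $\bigcup_k\bigcap_{n\ge k}\{\phi_n\ge2/3\}$ give the separation.

(ii) Let $k=N(\mu)$, and apply the estimator of Lemma 5 to consecutive blocks of $k$ observations. This gives independent candidates $Y_1,Y_2,\dots$, and almost surely one of them equals $c$. Let $F$ be the distribution function of $\mu$, and $F_n$ the empirical distribution function of $X_1,\dots,X_n$. Define $T_n$ as the first $Y_j$ with $j\le n/k$ for which
$$\sup_x|F_n(x)-F(x-Y_j)|\le n^{-1/3},$$
and as 0 if there is none. By the Dvoretzky–Kiefer–Wolfowitz inequality and the Borel–Cantelli lemma, the first correct candidate a.s. passes this check for all large $n$. Each of its finitely many predecessors eventually fails it. Hence $T_n=c$ for all large $n$.

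It follows that $1_A(T_n)$ decides any Borel set $A$. Conversely, discernible sets always lie in the disjoint Borel sets $\{c:\int f_n\,d\mu_c^n\to j\}$, $j=0,1$.

(iii.1) Let $\Theta_2$ be a Cantor set of positive Lebesgue measure, and let $\pi_0$ be normalized Lebesgue measure on it. Since $N(\mu)=\infty$, Lemma 5 gives (3). Lemma 4 and bounded convergence then provide an undecidable $F_\sigma$-subset of $\Theta_2$.

(iii.2) The construction of $\Theta_1$ is in the spirit of the perfect set theorem for orthogonal measures in [3]. Choose a compact Lebesgue null set $K$ with $\mu(K)>0$. By Fubini's theorem, $\mu(K+u)=0$ for almost every $u$. We construct nondegenerate compact intervals $I_s$, $s\in\{0,1\}^k$, of length at most $2^{-k}$, such that $I_{s0}$ and $I_{s1}$ are disjoint subsets of $I_s$ and
$$\mu(K+I_t-I_s)<4^{-k}\qquad\text{for distinct }s,t\in\{0,1\}^k. \tag{4}$$
To pass to level $k$, pick two interior points in each interval of level $k-1$, so that $\mu(K+c_t-c_s)=0$ for any two different chosen points $c_s,c_t$. Almost every choice has this property. Since $K$ is compact, sufficiently short intervals around these points satisfy (4).

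Let $\Theta_1$ be the resulting Cantor set. If $c\in\Theta_1\cap I_s$ and $s$ has length $k$, then (4) gives $\mu_c(K+(\Theta_1\setminus I_s))\le2^{-k}$. Letting $k\to\infty$, we obtain
$$\mu_c\bigl(K+(\Theta_1\setminus\{c\})\bigr)=0,\qquad\text{whereas}\qquad\mu_c(K+c)>0 .$$
Let $T_n$ be the minimum of the first nonempty set among $\Theta_1\cap(X_i-K)$, $i\le n$, or 0 if all are empty. For $c\in\Theta_1$, almost surely $T_n=c$ for all large $n$. By (A), there are tests $g_n$ converging a.s. to $1_{\Theta_1}(c)$ for every $c$. Thus $g_n1_A(T_n)$ decides any Borel set $A\subset\Theta_1$.

Finally, any two Cantor sets in $\mathbb R$ are related by a homeomorphism of $\mathbb R$. In case (iii), such a homeomorphism takes an undecidable set to a decidable one. □

**PROOF OF THEOREM 2.** The topology $\tau_\mu$ is translation invariant. It refines the usual topology, since $c\mapsto\int\arctan\,d\mu_c$ is $\tau_\mu$-continuous and strictly increasing. We also use the fact that, for compact $K$, the function $c\mapsto\mu_c^n(K)$ is upper semicontinuous in the usual topology.

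(i.1) Suppose that every nonempty subset of the countable set $A$ has a $\tau_\mu$-isolated point. By transfinite induction, well-order $A$ so that each point is $\tau_\mu$-isolated from the set of its successors. Each of these isolations is witnessed by finitely many Borel sets. List all the witnesses, together with the half-lines having rational endpoints, as $B_j\subset\mathbb R^{n_j}$, $j\ge1$. Define the one-to-one map
$$\Phi(c)=\bigl(\mu_c^{n_j}(B_j)\bigr)_{j\ge1}$$
into $\Omega=[0,1]^{\mathbb N}$, with the metric $\rho(y,y')=\sum_j2^{-j}|y_j-y'_j|$. Every nonempty subset of $S=\Phi(A)$ has a $\rho$-isolated point, namely its first element.

We recall why $\Omega\setminus S$ is then an $F_\sigma$-set. Let $U$ be the union of all open $V$ for which $V\setminus S$ is $F_\sigma$. By the Lindelöf property, $U\setminus S$ is $F_\sigma$. If $S\setminus U$ were nonempty, some open $V$ would meet it in a single point $x$. The set
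$$V\setminus S=\bigl(V\cap(U\setminus S)\bigr)\cup\bigl(V\setminus(U\cup\{x\})\bigr)$$
would be $F_\sigma$, forcing $x\in U$. Hence $S\subset U$, and the assertion follows. Being countable, $S$ is also $F_\sigma$.

Estimate the $j$-th coordinate of $\Phi(c)$ by the frequency of $B_j$ among $\lfloor n/n_j\rfloor$ disjoint blocks of observations, or by 0 if $n<n_j$. Call the resulting vector $y^{(n)}$, and let $J_n=\{j\le n:n_j\le\sqrt n\}$. By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely for all large $n$ every coordinate in $J_n$ has error at most $n^{-1/8}$. Thus eventually
$$\rho(y^{(n)},\Phi(c))<\varepsilon_n:=n^{-1/8}+\sum_{j\notin J_n}2^{-j}.$$
Since $\varepsilon_n\to0$, fact (B) shows that $A$ is decidable.

(i.2) Suppose that $D\subset A=\{a_1,a_2,\dots\}$ is nonempty and has no $\tau_\mu$-isolated point. Let $f_n$ be tests that converge a.s. to 1 for every $c\in A$. Start with $c_0\in D$ and a compact interval $I_0$ having $c_0$ in its interior. We construct decreasing compact intervals $I_k$ with $a_k\notin I_k$, points $c_k\in D$ interior to $I_k$, increasing integers $n_k$, and compact sets $K_k\subset\{f_{n_k}=1\}$, such that
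$$\mu_{c_k}^{n_j}(K_j)>1/2\qquad\text{for }1\le j\le k .$$

At stage $k$, the interior points $c$ of $I_{k-1}$ with $\mu_c^{n_j}(K_j)>1/2$ for all $j<k$ form a $\tau_\mu$-neighborhood of $c_{k-1}$. This neighborhood contains at least two points of $D$. Choose one, $c_k\ne a_k$, and a short interval $I_k$ around it. Since $f_n\to1$ a.s. at $c_k$, inner regularity provides $n_k$ and $K_k$.

Let $c$ be the limit of a subsequence of $\{c_k\}$ in the usual topology. It lies in every $I_k$, so $c\notin A$. Upper semicontinuity gives $\mu_c^{n_j}(f_{n_j}=1)\ge1/2$ for all $j$. Hence the tests do not converge a.s. to 0 at $c$, and $A$ is not decidable.

(ii) By part (i) and translation invariance, $\Gamma$ is decidable iff 0 is $\tau_\mu$-isolated in $\Gamma$. This certainly follows from (1).

Suppose that (1) fails for all $n$, $K$ and $\delta$. Take Borel sets $B_j\subset\mathbb R^{n_j}$, $j\le k$, and $\varepsilon>0$. In each $B_j$, and in the complement of each, choose a compact subset that omits at most $\varepsilon$ of its $\mu^{n_j}$-measure. Let $K\subset\mathbb R^n$ be the Cartesian product of those chosen sets that have positive measure. There are nonzero $\gamma_t\to0$ in $\Gamma$ with $\liminf_t\mu_{\gamma_t}^n(K)\ge\mu^n(K)>0$. The probability of each factor is upper semicontinuous, so each must converge to its value at 0. Therefore
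$$|\mu_{\gamma_t}^{n_j}(B_j)-\mu^{n_j}(B_j)|\le2\varepsilon$$
for all $j\le k$ and all large $t$. Thus 0 is not isolated. □

**PROOF OF COROLLARY 2.** (i) Let $K$ be the Cantor set and $0<u<1/3$. Choose $j\ge0$ with $1/9\le3^ju<1/3$. With probability $1/4$, the relative position of $Z_1$ in its construction interval of level $j$ lies in $(2/9,1/3)$. In that event $Z_1+u$ falls in the middle gap of the interval. By symmetry, $\mu_u(K)\le3/4$ whenever $0<|u|<1/3$. (Estimates of this kind for general self-similar sets are in [6].) Hence $\tau_\mu$ is discrete, and Theorem 2(i) applies. The second assertion follows from Corollary 1 and Theorem 3(i), which is proved below.

(ii) We prove a statement that will also serve for (iv). Let $\mu=\nu_{\beta,p}$, and let $\Gamma$ be a countable group containing every $\gamma_t=\beta^{-t}$. Say that *carries are local* if for each $\varepsilon>0$ there is an $L$ with the following property. For every large $t$ there is a window of $L$ places such that, with probability at least $1-\varepsilon$, the digits in the window can be replaced by other digits from $\{0,1\}$ so as to increase the sum by exactly $\gamma_t$.

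If carries are local, then $\Gamma$ is undecidable. Indeed, put $M=\min(p,1-p)^{-L}$. Any subprobability measure on the digits of the window is at most $M$ times their original law. So $\mu_{\gamma_t}$ is at most $M\mu$ plus a measure of mass $\varepsilon$, and $\mu_{\gamma_t}^n$ is at most $M^n\mu^n$ plus a measure of mass $n\varepsilon$. Given a compact $K\subset\mathbb R^n$, choose an open $O\supset K$ with $\mu^n(O\setminus K)\le\varepsilon M^{-n}$. For large $t$ we have $K+\gamma_t\subset O$, and hence
$$\mu_{\gamma_t}^n(K)=\mu_{\gamma_t}^n(O)-\mu_{\gamma_t}^n(O\setminus K)\ge\mu^n(K)-(n+1)\varepsilon .$$
Thus (1) fails.

For $\beta=2$, use the places $t-L+1,\dots,t$. The replacement is possible unless all these digits equal 1, which has probability $p^L$.

(iii) We combine Erdős's computation [7] with a standard use of weak limits of characters (see [10], Chapter 6). The norm of $\beta$ is a nonzero integer of modulus less than 2, so $\beta$ is a unit. Put $e(x)=\exp(2\pi ix)$. The distances from $\beta^j$ to $\mathbb Z$ are summable over $j\in\mathbb Z$. Also $\beta^j\notin\frac12+\mathbb Z$, because $\beta^j$ is an algebraic integer. Therefore
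$$a=\prod_{j\in\mathbb Z}\frac{1+e(\beta^j)}2$$
converges and is nonzero. The conditional expectation of $e(\beta^nZ_1)$, given any fixed initial segment of digits, tends to $a$. By approximation,
$$\int e(\beta^nx)\,d\sigma(x)\to a\|\sigma\|\qquad\text{whenever }0\le\sigma\le\mu .$$
If $\mu_u$ and $\mu$ are not mutually singular, apply this to $\sigma=\mu\wedge\mu_u$ and to its translate by $-u$. Comparing the limits gives $e(u\beta^n)\to1$.

For such $u$, the integers nearest to $u\beta^n$ eventually obey the linear recurrence given by the minimal polynomial of $\beta$. Since $\beta$ is a unit, they eventually agree with an integer solution $(x_n)_{n\ge0}$ of the recurrence. Thus $u$ belongs to the finitely generated group $\Lambda$ of all limits $\lim_nx_n\beta^{-n}$ of integer solutions.

The group $\Lambda\cap\mathbb Q$ is finitely generated, hence cyclic. So $\mu_\gamma$ is singular to $\mu$ for all sufficiently small nonzero rationals $\gamma$. There are countably many of these, so some compact set of positive $\mu$-measure is null for all such $\mu_\gamma$. This is (1) with $n=1$.

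(iv) For the golden ratio, $\lim_nx_n\beta^{-n}=(x_1+x_0/\beta)/\sqrt5$, so $\Lambda\subset\mathbb Q(\sqrt5)$. A field not containing $\sqrt5$ meets $\Lambda$ only in rationals, and the argument of (iii) applies to it.

It remains to show that carries are local. Take a long window centered at $t$. With probability close to 1, it contains four consecutive zeros before $t$ and four after $t$. Say that they occupy the places $k-4,\dots,k-1$ and $l+1,\dots,l+4$, where $k\le t\le l$. Put
$$x=\beta^{-t}+\sum_{i=k}^l\xi_i\beta^{-i}.$$
Every positive element of $\mathbb Z[\beta]$ is a finite sum of distinct integer powers of $\beta$, no two of them consecutive [9]. Expand $x$ in this way. Since $x\le(1+\beta^2)\beta^{-k}<\beta^{3-k}$, the first place used is at least $k-2$.

Let $j$ be the last place used, and let $x'$ be the conjugate of $x$, obtained by replacing $\beta^{-1}$ with $-\beta$. Then
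$$\beta^{j-2}=\beta^j(1-\beta^{-2}-\beta^{-4}-\cdots)\le|x'|\le(1+\beta^2)\beta^l<\beta^{l+3}.$$
Hence $j\le l+4$. The expansion of $x$ can therefore replace the digits in the places $k-4,\dots,l+4$. □

**PROOF OF THEOREM 3(i).** Let $w^1,\dots,w^n$ be independent random words, and put
$$W_t^i=-\log\bigl(r_{w_1^i}\cdots r_{w_t^i}\bigr).$$
These are strictly increasing random walks in a subgroup of $\mathbb R$ isomorphic to $\mathbb Z^R$. A *common point* is a point visited by all $n$ walks, possibly at different times.

*Step 1. There are almost surely infinitely many common points.* Let $U(g)$ be the probability that one walk visits $g$. Viewed in $\mathbb Z^R$, the walk has bounded steps with mean $v\ne0$. Let $G_T$ be the set of lattice points within distance $C\sqrt T$ of the segment $\{tv:T\le t\le2T\}$. For a large constant $C$, Chebyshev's inequality gives $\mathbb P(W_t^1\in G_T)\ge1/2$ for $T\le t<2T$. No point is visited twice, so $\sum_{g\in G_T}U(g)\ge T/2$. Since $|G_T|=O(T^{(R+1)/2})$, Hölder's inequality yields
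$$\sum_{g\in G_T}U(g)^n\ge(T/2)^n|G_T|^{1-n}\ge C'\,T^{1-(R-1)(n-1)/2}\ge C'>0 .$$
The sets $G_T$ with $T=4^k$ and $k$ large are disjoint. Hence the expected number of common points, $\sum_gU(g)^n$, is infinite.

At each common point, the remaining letters of the $n$ words are independent of the letters already used and have the original law. The number of common points is therefore either geometric or almost surely infinite. As its mean is infinite, the second alternative holds.

*Step 2. Rigid sets are null.* We adapt the proof of the Hewitt–Savage zero–one law. We may assume that $S_1$ and $S_2$ have different fixed points. Then $S_1\circ S_2-S_2\circ S_1$ is a nonzero constant $\Delta$.

Cut each word where its walk reaches the $k$-th positive common point $g_k$. Let $D_k$ be the event that all $n$ remainders begin with the letters $12$, or all begin with $21$. On $D_k$, let $\sigma_k$ interchange these two letters in every word, and let $\sigma_k$ be the identity elsewhere. This is a measure-preserving involution. On $D_k$, it adds the same nonzero number $\pm e^{-g_k}\Delta$ to all of $Z(w^1),\dots,Z(w^n)$. The event $D_k$ has probability $q=2(p_1p_2)^n$. It is independent of the first $k$ letters of the words, which $\sigma_k$ leaves unchanged.

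Let $E\subset\mathbb R^n$ be Borel with $\mu^n(E)=a>0$, and let $H$ be the event $(Z(w^i))_{i\le n}\in E$. Given $\varepsilon>0$, choose $k$ and an event $V$, determined by the first $k$ letters of the words, with $\mathbb P(H\triangle V)<\varepsilon$. Then
$$\mathbb P(H\cap\sigma_k^{-1}H\cap D_k)\ge\mathbb P(V\cap D_k)-2\varepsilon\ge q(a-\varepsilon)-2\varepsilon .$$
This is positive for small $\varepsilon$, so $E$ is not rigid. □

For the upper bound, we show that at typical parameters the relevant coincidences among the numbers (2) are identities of power series. Write $y=(r,b)$, and let $\mathcal U$ be the open set of parameters in $(0,1)^m\times\mathbb R^m$ with $\sum_j\sqrt{r_j}<1$. The device of fixing the true point first, and counting only its competitors, comes from the probabilistic projection theorems (see [1]).

**LEMMA 6.** *Fix infinite words $w,\tilde w$. For almost every $y\in\mathcal U$, the following holds for all infinite words $w',\tilde w'$: if the power series*
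$$F=Z(w)-Z(w')-Z(\tilde w)+Z(\tilde w')$$
*vanishes at $y$, then all its coefficients vanish.*

PROOF. It suffices to consider a compact box $B\subset\mathcal U$. Choose $s\in(0,1/2)$ and numbers $\rho_j<1$, strictly larger than the values of $r_j$ on $B$, with $\sum_j\rho_j^s\le1$. Let $\mathcal D$ be a complex polydisc centered at 0, with radii $\rho_j$ in the variables $r_j$, that contains $B$ in its interior.

For small $\delta>0$, truncate each word at the first place where the product of the corresponding $\rho_j$ is at most $\delta$. The $s$-th powers of these products sum to at most 1 over all truncations, so there are $O(\delta^{-s})$ truncations. The truncated series (2) has degree $O(\log(1/\delta))$, and it differs from the full series by $O(\delta)$ on $\mathcal D$. Since $w$ and $\tilde w$ are fixed, every $F$ is within $O(\delta)$ on $\mathcal D$ of one of $O(\delta^{-2s})$ polynomials $G$ of degree $O(\log(1/\delta))$. By Cauchy's estimates, the same approximation holds on $B$ for derivatives of any fixed order.

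Suppose that $F\not\equiv0$ vanishes at $y\in B$. By considering a nonvanishing derivative of least order, we find a multi-index $\alpha$, a coordinate $i$ and a rational $\kappa>0$ with
$$\partial^\alpha F(y)=0,\qquad|\partial_i\partial^\alpha F(y)|>2\kappa .$$
Fix $(\alpha,i,\kappa)$. For small $\delta$, all the corresponding points $y$ lie in the union over $G$ of the sets
$$\{y\in B:\ |\partial^\alpha G(y)|\le C\delta,\ \ |\partial_i\partial^\alpha G(y)|\ge\kappa\}.$$

A real polynomial $g$ in one variable satisfies $\int_{\{|g|\le C\delta\}}|g'|\le2C\delta\deg g$. Integrating along the $i$-th coordinate shows that each of the displayed sets has measure $O(\delta\log(1/\delta))$. Their union has measure $O(\delta^{1-2s}\log(1/\delta))$, which tends to zero. There are only countably many triples $(\alpha,i,\kappa)$, so the lemma follows. □

**PROOF OF THEOREM 3(ii).** For almost every $r$ we have $R=m$. In view of part (i), it suffices to show that $N(\mu)\le n$ for almost every $y\in\mathcal U$ when $(m-1)(n-1)\ge3$.

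The triples $(y,w,\tilde w)$ for which the conclusion of Lemma 6 fails form a $\sigma$-compact set. By Fubini's theorem, for almost every $y$ the conclusion holds for almost every pair of random words. Fix such a $y$, and let $K$ be the compact set of all values of (2). The set
$$E=\{z\in K^n:\ z+u\notin K^n\text{ for all }u\ne0\}$$
is Borel, since $K^n\setminus E$ is $\sigma$-compact, and it is rigid.

Associate with a word $w$ the oriented path in $\mathbb Z^m$ that starts at 0 and has steps $e_{w_1},e_{w_2},\dots$. Let $\mathcal E(w)$ be its set of edges. Then
$$Z(w)=\sum_{(x,\,x+e_j)\in\mathcal E(w)}b_j\,r_1^{x_1}\cdots r_m^{x_m},$$
and different edges correspond to different monomials.

Let $w^1,\dots,w^n$ be independent random words, and suppose that $(Z(w^i))_{i\le n}\notin E$. There are then $u\ne0$ and words $v^i$ with $Z(v^i)=Z(w^i)+u$ for all $i$. Outside a null event, the choice of $y$ implies that the function $1_{\mathcal E(w^i)}-1_{\mathcal E(v^i)}$ does not depend on $i$. Since $v^1\ne w^1$, it equals 1 at some edge. That edge belongs to all the paths $\mathcal E(w^i)$, so these $n$ paths occupy the same vertex at some positive time.

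The differences between the position of the first path and those of the others form a random walk whose steps span a space of dimension $(m-1)(n-1)\ge3$. Such a walk is transient, by the general form of Pólya's theorem ([15], Section 8). With positive probability it never returns to 0, and so $\mu^n(E)>0$. □

## 5. Extensions

Lemma 4 uses no group structure. Translation invariance entered Corollary 1 only to pass from an estimator that succeeds at many parameters to one that succeeds at all of them. This step can also be carried out for scale families, rotation families and location families in $\mathbb R^d$.

**PROPOSITION 7.** *Let a locally compact, second countable group $G$ act continuously on a Polish space $\mathcal X$. Let $\mu$ be a probability measure on $\mathcal X$ such that $g\mapsto g\mu$ is one-to-one, and suppose that the observations are independent with law $g\mu$. Then every $F_\sigma$-subset of $G$ is decidable iff $g$ is recoverable.*

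PROOF. Recoverability clearly suffices. Assume that every $F_\sigma$-set is decidable. Choose a countable base of open sets with Haar null boundaries, and a compact set $\Theta$ of positive Haar measure that avoids these boundaries. Then $\Theta$ is totally disconnected. By Lemma 4, there are $n$ and a Borel $T:\mathcal X^n\to G$ such that $(h\mu)^n(T=h)>0$ for a set of $h$ of positive Haar measure.

Let $\lambda$ be a probability measure equivalent to Haar measure, and put
$$L(x)=\bigl\{g\in G:\ \lambda\{h:T(hx)=hg\}>0\bigr\},\qquad x\in\mathcal X^n .$$
This set is countable. Right translations preserve $\lambda$-null sets, so $L(gx)=gL(x)$. By Fubini's theorem, $L(x)$ contains the identity for a set of $x$ of positive $\mu^n$-measure. Hence, for every $g$, the event $g\in L(X_1,\dots,X_n)$ has positive probability under $g\mu$.

By the Lusin–Novikov theorem ([11], Theorem 18.10), the Borel set $\{(x,g):g\in L(x)\}$ is covered by the graphs of countably many Borel functions. Applying them to consecutive blocks of observations gives a sequence of candidates that almost surely includes the true parameter.

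Now select among the candidates as in the proof of Theorem 1(ii). To compare the law of a candidate with the empirical measure, use the metric $\sum_j2^{-j}|\nu(B_j)-\nu'(B_j)|$, where $\{B_j\}$ is a countable algebra generating the Borel sets. Hoeffding's inequality supplies a rate of convergence that does not depend on $g$, as in the proof of Theorem 2. □

**QUESTION.** Let $\{P_\theta\}$ be a Borel family of distinct probability measures, with no invariance assumed. If every Borel set of parameters is decidable, must $\theta$ be recoverable?
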